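\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\TN}{\mathcal{T}^{0}_{NETS}}

\begin{document}

\title{Non-Elementary Codewords Lighter than Two Cages: Exact Minimum Weights at Girth 12, and at Girth 16 for Large Variable Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider variable-regular low-density parity-check (LDPC) codes with variable degree $d$ and girth $g$ divisible by four. The smallest possible weight of a non-elementary codeword lies between twice the Moore bound and twice the order of a $(d;g/2)$-cage. For $g\geq12$, the two bounds agree only when a generalized polygon of order $d-1$ exists. We show that the lower bound is the exact value, whether or not such a polygon exists, for $g=12$ and every $d\geq3$, and for $g=16$ and every sufficiently large $d$. At girth $12$, the minimum weight is thus $4(d^2-d+1)$, which is less than the order of two cages for infinitely many $d$. For the same two girths and large $d$, we also locate the threshold at which the tree bound on trapping sets with a check node of degree at least four becomes exact, subject to a parity condition. At girth $24$ and large $d$, we attain the tree bound for codewords with a check node of any even degree at least ten.
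\end{abstract}

\section{Introduction}

The error floor of a low-density parity-check (LDPC) code is governed by small subgraphs of its Tanner graph, called trapping sets. A trapping set is \emph{elementary} if its check nodes have degree one or two, and \emph{non-elementary} otherwise. Non-zero codewords are the trapping sets with no check node of odd degree. Building on the tree argument of Tanner~\cite{Tanner}, Hashemi and Banihashemi~\cite{HB17} bounded the size of a trapping set from below in terms of the variable degree $d$, the girth $g$, and the degree of one of its check nodes. For non-elementary codewords, this \emph{tree bound} tells up to which weight a search restricted to elementary codewords is guaranteed to miss nothing~\cite{HB18}. Search algorithms for non-elementary sets were developed in~\cite{HB19}.

Dehghan and Banihashemi~\cite{DB} obtained upper bounds from cages. They proved that the smallest possible weight of an elementary codeword is the order $n(d;g/2)$ of a cage. By joining two cages at a check node, they also produced a non-elementary codeword of weight $2n(d;g/2)$. This weight met the tree bound in every case they tabulated with $g/2$ even, and they suggested that it is tight for such girths. In all those cases, however, $d-1$ is a prime power and the cage is a Moore graph. This leaves a natural question. When there is no Moore graph, is the lightest non-elementary codeword still as heavy as two cages?

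In this work, we show that it need not be. The tree bound for non-elementary codewords is exact for $g=12$ and every $d\geq3$, and for $g=16$ and every sufficiently large $d$. The corresponding statement for elementary codewords would require a projective plane or a generalized quadrangle of order $d-1$. One check node of degree four removes this requirement. Our codewords are also minimal, whereas the two-cage codeword is the sum of two lighter elementary ones. We then allow unsatisfied check nodes. For $g\in\{12,16\}$, large $d$ and a check node of degree at least four, the tree bound is unattainable if the tree has fewer than $2(d-1)$ branches. It is attained if the number of branches is even and at least $(2+\varepsilon)(d-1)$. Weaker results are obtained for $g=24$.

The closest graph-theoretic result that we know is due to Exoo and Jajcay~\cite{EJ16}. They showed that biregular cages of odd girth meet their Moore-type bound when the larger degree is even and large enough in terms of the other parameters. Turning the node of larger degree into a check node attains the tree bound, but with a check degree that depends on $d$. The minimum weight problem needs check degree four. Exact orders of biregular cages of girth six were found in~\cite{YL}. Moore trees and glued cages also give competing bounds for girth-diameter cages, where particular examples show that neither is always sharp~\cite{CGJV}.

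Our technique combines two familiar ideas: joining the leaves of trees, as in~\cite{KSR,AAB}, and cutting a graph of small degree out of a generalized polygon of larger order, as in~\cite{GH}. The new step is to pack trees that point in \emph{different directions} into one polygon. Their leaves then become dense enough to support a regular graph, with no node left outside the trees.

Section~\ref{sec:pre} fixes the notation and recalls the known bounds. Section~\ref{sec:main} explains the general construction, and then treats codewords at girth $12$, codewords at girths $16$ and $24$, and trapping sets with unsatisfied check nodes. Section~\ref{sec:con} lists the cases that remain open.

\section{Preliminaries}\label{sec:pre}

\subsection{Definitions and Notations}

All Tanner graphs are variable-regular with variable degree $d\geq3$. As in~\cite{DB}, no condition is placed on their check degrees. A set $S$ of variable nodes induces the subgraph formed by $S$, its neighbors, and the edges between them. It is an \emph{$(a,b)$ trapping set} if $|S|=a$ and exactly $b$ check nodes have odd degree in this subgraph. Degrees of check nodes always refer to this subgraph. We identify a non-zero codeword with its support, which is an $(a,0)$ trapping set. It is \emph{minimal} if it properly contains no non-zero codeword. We write $\TN(d;g)$ for the smallest weight of a non-elementary codeword over all Tanner graphs with variable degree $d$ and girth $g$.

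For a graph $G$, the Tanner graph $\widetilde G$ has the nodes of $G$ as its variable nodes, and has a check node of degree two in place of each edge of $G$. The number of edges between two disjoint node sets $A$ and $B$ is denoted by $e(A,B)$. Throughout the paper,
\[
q=d-1,\qquad g=4m\ \text{ with } m\geq3,\qquad M=2(1+q+\cdots+q^{m-1}).
\]
The integer $q$ is not assumed to be a prime power.

\subsection{Best known bounds on the minimum size of non-elementary trapping sets}

\begin{theo}[Tree bound~\cite{HB17}]\label{th:tree}
In a Tanner graph of girth $4m$, consider an $(a,b)$ trapping set with a check node of degree $k\geq2$. Let $b'=b-(k\bmod2)$ and $T=kq-b'$, and assume that $T>0$. Then
\begin{equation}\label{eq:tree}
a\geq k+T(1+q+\cdots+q^{m-2}).
\end{equation}
\end{theo}

For given $d$ and $g$, we call a pair $(k,T)$ with $0<T\leq kq$ \emph{attainable} if some trapping set with these parameters satisfies (\ref{eq:tree}) with equality. For a codeword, $k$ is even, $T=kq$, and (\ref{eq:tree}) reads $a\geq kM/2$. Let $n(d;2m)$ be the smallest order of a $d$-regular graph of girth $2m$. Theorem~\ref{th:tree} and the two-cage construction of~\cite{DB} give
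\begin{equation}\label{eq:old}
2M\leq\TN(d;4m)\leq2n(d;2m).
\end{equation}

\subsection{Background on generalized polygons}

The Moore bound states that $n(d;2m)\geq M$. The graphs that attain it are the incidence graphs of \emph{generalized $m$-gons of order $q$}. For $m=3$, these are the projective planes. Generalized $m$-gons of order $p$ exist for $m\in\{3,4,6\}$ and every prime power $p$~\cite{BCN}.

The incidence graph $\Pi$ of such a polygon is bipartite and $(p+1)$-regular, has girth $2m$, and has $N=1+p+\cdots+p^{m-1}$ nodes on each side. Its second largest eigenvalue is $\sqrt p$, $\sqrt{2p}$ or $\sqrt{3p}$ for $m=3,4,6$, respectively~\cite{BCN}. By the expander mixing lemma~\cite{Haemers}, any sets $A$ and $B$ on opposite sides of $\Pi$ satisfy
\begin{equation}\label{eq:mix}
\Bigl|e(A,B)-\frac{p+1}{N}|A||B|\Bigr|\leq\sqrt{3p}\,\sqrt{|A||B|}.
\end{equation}

\section{From Generalized Polygons to Trapping Sets: Derivation of Exact Values}\label{sec:main}

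A \emph{branch} is a complete $q$-ary tree of depth $m-2$, and its root is called its \emph{top}. A \emph{frame of width $w$} is a graph of girth at least $2m$ that consists of
\begin{itemize}
\item $2w$ disjoint branches, of which $w$ are called left and $w$ right, and
\item a $q$-regular bipartite graph between all left leaves and all right leaves, whose edges are called \emph{cross edges}.
\end{itemize}
In a frame, the tops have degree $q$ and all other nodes have degree $d$. The $q$ cross edges at a leaf lead to different branches, since otherwise there is a cycle of length at most $2(m-2)+2$. Hence every component of a frame has at least $q$ left branches, and in particular $w\geq q$. A disjoint union of frames is a frame.

A \emph{$k$-grouping} of a frame is a partition of its branches into $k$ groups, possibly empty, such that each group has at most $q$ branches and no cross edge joins two branches of the same group.

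\begin{lem}\label{lem:frame}
(i) If a frame of width $w$ has a $k$-grouping, then $(k,2w)$ is attainable.

(ii) Every frame of width $w\leq\lfloor k/2\rfloor q$ has a $k$-grouping.

(iii) If $k$ is even and a frame of width $kq/2$ exists, then some Tanner graph of girth $4m$ has a minimal codeword of weight $kM/2$ with a check node of degree $k$.
\end{lem}

\begin{proof}
$(i)$ For $1\leq i\leq k$, add a node $v_i$ adjacent to the tops of the $i$th group, and call the resulting graph $G$. A path or cycle that leaves $v_i$ must descend through a branch, and it reaches a leaf only after $m-1$ edges. A cycle through $v_i$ contains two such descents. They end at distinct, non-adjacent leaves, so the cycle has length at least $2(m-1)+2$. Thus $G$ has girth at least $2m$. Similarly, a path from $v_i$ to $v_j$, $j\neq i$, has length at least $2m-1$. Every cross edge lies on such a path of length exactly $2m-1$.

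Add to $\widetilde G$ a check node adjacent to $v_1,\ldots,v_k$. Then attach check nodes of degree one to each $v_i$ until its degree is $d$, which takes $kq-2w$ check nodes in total. The result is a variable-regular Tanner graph of girth exactly $4m$. Its variable nodes form a trapping set with $T=2w$ and $a=k+2w(1+q+\cdots+q^{m-2})$.

$(ii)$ Use $\lfloor k/2\rfloor$ groups for the left branches and another $\lfloor k/2\rfloor$ for the right branches.

$(iii)$ Let $F_1,\ldots,F_f$ be the components of the frame. Each has at least $q\geq2$ left branches, so $f\leq k/2$. We can therefore choose the grouping of Part $(ii)$ so that, for each $i<f$, the $i$th left group contains a branch of $F_i$ and a branch of $F_{i+1}$. Then $G$ is connected. The trapping set of Part $(i)$ is now a codeword. Any codeword contained in it takes equal values at the two ends of every edge of $G$, so it is minimal.
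\end{proof}

Deleting two adjacent nodes from the incidence graph of a generalized $m$-gon of order $q$ leaves a frame of width $q$. In what follows, we find wider frames inside polygons of order $p>q$.

\subsection{Non-elementary codewords at girth 12}

\begin{theo}\label{th:12}
For every $d\geq3$ and every even $k\geq4$, some Tanner graph with variable degree $d$ and girth $12$ has a minimal codeword of weight $k(d^2-d+1)$ with a check node of degree $k$. In particular,
\[
\TN(d;12)=4(d^2-d+1).
\]
\end{theo}

Here $m=3$, so a branch is a star with $q$ leaves. The frames come from the following explicit construction. The edge replacement in its proof is a form of the extension method for symmetric configurations, see~\cite{DFGMP}.

\begin{lem}\label{lem:plane}
Let $m=3$. If $p$ is a prime power and $w$ is an integer with $p\leq w\leq4q$ and $wq<p(p-1)$, then a frame of width $w$ exists.
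\end{lem}

\begin{proof}
Write $wq=sp+r$ with $0\leq r<p$. The hypotheses give $q\leq s\leq p-2$. Moreover, $w(p-q)\leq4q(p-q)\leq p^2$, so $w-p\leq wq/p$ and hence $0\leq w-p\leq s$.

We work in the projective plane over $\mathbb F_p$. Let $(x,y)$ denote an affine point, and let $[\mu,\nu]$ denote the line $y=\mu x+\nu$. Choose distinct non-zero elements $\alpha_0,\alpha_1,\ldots,\alpha_s$ of $\mathbb F_p$ and a set $R\subset\mathbb F_p$ of size $r$. The left and right leaves are
\begin{align*}
X&=\{(\alpha_i,y):1\leq i\leq s,\ y\in\mathbb F_p\}\cup\{(0,y):y\in R\},\\
Y&=\{[\alpha_i^{-1},\nu]:1\leq i\leq s,\ \nu\in\mathbb F_p\}\cup\{[0,y+1]:y\in R\}.
\end{align*}
Both sets have $wq$ elements.

\emph{Cross edges.} For $1\leq i,j\leq s$, the incidences between the points with $x=\alpha_i$ and the lines of slope $\alpha_j^{-1}$ form a perfect matching $E_{ij}$. Take the union of the $E_{ij}$ with $j-i\in\{0,\ldots,q-1\}$ modulo $s$. The $r$ points with $x=0$ and the $r$ lines of slope $0$ are isolated, and all other nodes have degree $q$. For each $y\in R$ and $1\leq i\leq q$, delete the edge of $E_{ii}$ between $(\alpha_i,y+1)$ and $[\alpha_i^{-1},y]$, and insert the two incidences
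\[
(0,y)\in[\alpha_i^{-1},y],\qquad(\alpha_i,y+1)\in[0,y+1].
\]
This gives a $q$-regular bipartite graph between $X$ and $Y$.

\emph{Left branches.} Call the $p$ lines of slope $\alpha_0^{-1}$ \emph{rows}, and the vertical lines $x=\alpha_j$, $1\leq j\leq s$, \emph{columns}. Every row meets every column in one point of $X$. The rows partition $X$, with $r$ rows containing $s+1$ points of $X$ and the others containing $s$. Number the rows $0,\ldots,p-1$, starting with the $r$ longer ones.

For $1\leq j\leq w-p$, form a star whose top is the $j$th column and whose leaves are its $q$ points in the rows $(j-1)q,\ldots,jq-1$ modulo $p$. Together these stars run cyclically through $(w-p)q=(s-q)p+r$ consecutive row numbers, starting at $0$. They therefore take $s-q+1$ points from each longer row and $s-q$ points from each other row. Exactly $q$ points remain in every row, and they become the leaves of a star whose top is that row. We have covered $X$ by $w$ disjoint stars.

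\emph{Right branches.} Apply the same argument to $Y$. The rows are now the $p$ points $(\alpha_0,y)$, and the columns are the points at infinity of the slopes $\alpha_j^{-1}$, $1\leq j\leq s$. Each line of $Y$ passes through exactly one row, and each row and column are joined by exactly one line of $Y$.

No left top belongs to $Y$ and no right top belongs to $X$, so all $2w$ stars are disjoint. The graph we have built is a subgraph of the incidence graph of the plane, and thus has girth at least six.
\end{proof}

The next fact is verified in the appendix.

\begin{fact}\label{fact:prime}
For every $q\geq2$ and $w\in\{2q,3q\}$, there is a prime power $p\leq w$ with $wq<p(p-1)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{th:12}]
By Lemma~\ref{lem:plane} and Fact~\ref{fact:prime}, frames of widths $2q$ and $3q$ exist. Their disjoint unions give the width $kq/2$ for every even $k\geq4$. The theorem follows from Lemma~\ref{lem:frame}$(iii)$ and the lower bound in (\ref{eq:old}).
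\end{proof}

By the Bruck--Ryser theorem~\cite{BR}, there is no projective plane of order $q\equiv6\pmod8$. We thus obtain the following answer to the question in the introduction.

\begin{cor}\label{cor:strict}
The equality $\TN(d;12)=2n(d;6)$ holds if and only if a projective plane of order $d-1$ exists. In particular, $\TN(d;12)<2n(d;6)$ for all $d\equiv7\pmod8$.
\end{cor}

Table~\ref{tab} compares Theorem~\ref{th:12} with the bounds in (\ref{eq:old}). The first strict improvement occurs at $d=7$, where $n(7;6)=90$~\cite{survey}.

\begin{table}[ht]
\caption{Comparison of Theorem~\ref{th:12} with the existing bounds on $\TN(d;12)$}\label{tab}
\centering
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
 & $d=5$ & $d=6$ & $d=7$ & $d=8$ & $d=15$ & $d=23$\\
\hline\hline
Lower bound~\cite{HB17,HB18} & 84 & 124 & 172 & 228 & 844 & 2028\\
\hline
Two-cage upper bound~\cite{DB} & 84 & 124 & 180 & 228 & $>844$ & $>2028$\\
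\hline
Exact value (Theorem~\ref{th:12}) & 84 & 124 & 172 & 228 & 844 & 2028\\
\hline
\end{tabular}
\end{table}

\begin{ex}
For $d=7$, there is also a cyclic frame of width $12$ that can be checked by hand. Take two copies of $\mathbb Z_{72}$ as the left and right leaves, and let the residue classes modulo $12$ be the leaf sets of the stars. Join the left leaf $i$ to the right leaf $j$ when $j-i\in\{0,1,3,7,16,26\}$. The thirty differences of this set are distinct modulo $72$, and none is divisible by $12$, so this bipartite graph has no $4$-cycle. Lemma~\ref{lem:frame} gives a codeword of weight $144+24+4=172$.
\end{ex}

\subsection{Non-elementary codewords at girths 16 and 24}

\begin{theo}\label{th:16}
There is a constant $d_0$ with the following property. Let $d\geq d_0$ and let $k$ be even, with $k\geq4$ if $g=16$ and $k\geq10$ if $g=24$. Then some Tanner graph with variable degree $d$ and girth $g$ has a minimal codeword of weight $kM/2$ with a check node of degree $k$. In particular,
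\[
\TN(d;16)=4(1+q+q^2+q^3)\qquad\text{for all }d\geq d_0.
\]
\end{theo}

We first place the branches at random, and then obtain the cross edges from the following fact, whose proof is in the appendix.

\begin{fact}\label{fact:factor}
Let $H$ be a bipartite graph with sides $X$ and $Y$ of size $n$, and let $D,\lambda,\delta>0$. Suppose that $\bigl|e(A,B)-D|A||B|/n\bigr|\leq\lambda\sqrt{|A||B|}$ for all $A\subseteq X$ and $B\subseteq Y$. If $D\geq q+\lambda/\delta$ and every degree of $H$ is at least $q+\delta D+\lambda$, then $H$ has a $q$-regular spanning subgraph.
\end{fact}

The random placement depends on a few parameters. Let $\tau>1$. Choose $\rho\in(0,1)$ and $\sigma_1,\ldots,\sigma_t\in(0,1]$ with $\sigma_t<1$ and $\sum_i\sigma_i=\tau\rho$. For each non-empty $J\subseteq\{1,\ldots,t\}$, choose a probability distribution $\pi_J$ on $J$. Let $\mathbf J$ be the random set that contains each $i$ independently with probability $u_i=\sigma_i\rho^{m-3}$, and put
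\[
\kappa=\sum_iu_i=\tau\rho^{m-2},\qquad\beta_i=\mathbb E\bigl[\pi_{\mathbf J}(i)\mid i\in\mathbf J\bigr].
\]
We call $\tau$ \emph{admissible} if these choices can be made so that
\begin{equation}\label{eq:adm}
\kappa>1\qquad\text{and}\qquad\beta_i>\rho\quad\text{for all }i.
\end{equation}
Below, $\rho$ is the limit of $q/p$, and about $\sigma_ip$ branches point in the $i$th direction. The distributions $\pi_J$ decide which direction receives a leaf that several directions can reach. The second condition in (\ref{eq:adm}) ensures that the branches can be made disjoint. The first ensures that their leaves span enough edges.

\begin{lem}\label{lem:random}
Let $m\in\{3,4,6\}$, and let $\tau$ be admissible. Consider a sequence of non-negative integers $(q,w,h)$ with $q\to\infty$, $w/q\to\tau$ and $h/q\to0$. For all but finitely many terms, there is a frame of width $w$ in which some $h$ left branches and some $h$ right branches have no cross edge between them.
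\end{lem}

\begin{proof}
By the prime number theorem, we can choose primes $p$ with $q/p\to\rho$. Put $w_i=\lfloor\sigma_ip\rfloor$ for $i<t$ and $w_t=w-\sum_{i<t}w_i$. Then $w_i/p\to\sigma_i$, and eventually $0<w_i\leq p$ for all $i$. Let $\Pi$ be the incidence graph of a generalized $m$-gon of order $p$.

\emph{The geometry.} Fix an edge $zz'$ of $\Pi$. Since $\Pi$ meets the Moore bound, its nodes are covered by two disjoint complete $p$-ary trees of depth $m-1$, rooted at $z$ and $z'$. The words child and descendant refer to these trees, and a node counts as its own descendant. Let $L$ and $P$ be the sets of leaves below $z$ and $z'$, respectively. The edges other than $zz'$ and the tree edges form a $p$-regular bipartite graph between $L$ and $P$. For a child $x$ of $z$, let $L_x$ be the set of its descendants in $L$. Define $P_y$ in the same way for a child $y$ of $z'$. The following two statements hold, as do their counterparts with the two trees exchanged.

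\begin{itemize}
\item[(a)] Every $v\in P$ has exactly one neighbor in each $L_x$. Indeed, two such neighbors would close a cycle of length at most $2(m-2)+2$, and the $p$ neighbors of $v$ in $L$ lie in $p$ classes.
\item[(b)] Let $\ell\in L\setminus L_x$ have the neighbors $v_1,\ldots,v_p$ in $P$, and let $\ell_j$ be the neighbor of $v_j$ in $L_x$. Then $\ell_1,\ldots,\ell_p$ descend from $p$ different children of $x$. Otherwise, there would be a cycle through $\ell$ of length at most $2(m-3)+4$.
\end{itemize}

Fix distinct children $x_1,\ldots,x_t$ of $z$ and $y_1,\ldots,y_t$ of $z'$, and put
\[
L^*=L\setminus\bigcup_iL_{x_i},\qquad P^*=P\setminus\bigcup_iP_{y_i}.
\]
By (a), every node of $L$ has exactly $p-t$ neighbors in $P^*$.

We construct the left branches in three random steps. Each estimate concerns either a sum of at most $p$ independent indicators, or a hypergeometric variable with sample size at most $p$. By Hoeffding's inequality~\cite{Hoeffding}, such a variable differs from its mean by more than $p^{2/3}$ with probability at most $2\exp(-2p^{1/3})$. Each step uses $O(p^{m-1})$ estimates. We may therefore fix an outcome for which they all hold before taking the next step. All $o(1)$ terms are uniform over the nodes.

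\emph{Step 1: the non-leaf nodes.} For each $i$, select a uniformly random set of $w_i$ children of $x_i$. These nodes will be the tops. Every selected node outside $L$ in turn selects a uniformly random set of $q$ of its children. All choices are independent. Call the selected nodes of $L$ \emph{active}. To complete $w$ branches, it remains to give each active node $q$ leaves of its own.

For $v\in P$, let $J(v)$ be the set of indices $i$ for which the neighbor of $v$ in $L_{x_i}$ is active. Fix $\ell\in L$, and let $I=\{i:\ell\notin L_{x_i}\}$. For $i\in I$, consider the set of neighbors $v\in P$ of $\ell$ with $i\in J(v)$. By (b), this set is obtained by choosing $w_i$ of the $p$ neighbors uniformly at random, and then keeping each independently with probability $(q/p)^{m-3}$. The sets for different $i$ are independent. Expose them one at a time, and apply the above estimate within each cell of the partition defined by the earlier sets. We obtain, for all $\ell\in L$ and $K\subseteq I$,
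\begin{equation}\label{eq:pattern}
\bigl|\{v\in P^*:v\text{ is adjacent to }\ell,\ J(v)\cap I=K\}\bigr|=\bigl(\Pr[\mathbf J\cap I=K]+o(1)\bigr)p.
\end{equation}

\emph{Step 2: offers.} Every $v\in P^*$ with $J(v)\neq\emptyset$ independently draws an index $i$ from $\pi_{J(v)}$, and offers itself to its neighbor in $L_{x_i}$. If $\ell\in L_{x_i}$ is active, then $i\in J(v)$ for all its neighbors $v\in P$. By (\ref{eq:pattern}) and the definition of $\beta_i$, such a node receives $(\beta_i+o(1))p$ offers. This exceeds $q$ by (\ref{eq:adm}). Also by (\ref{eq:pattern}), every $\ell\in L^*$ has $(u_i\beta_i+o(1))p$ neighbors that offer themselves to a node of $L_{x_i}$.

\emph{Step 3: the leaves.} Every active node independently accepts a uniformly random set of $q$ of its offers. This completes $w$ disjoint branches, whose leaves form a set $X\subseteq P^*$. Let $\ell\in L^*$. Since $\Pi$ has no $4$-cycle, different neighbors of $\ell$ made their offers to different nodes. These offers are therefore accepted independently, and an offer to a node of $L_{x_i}$ is accepted with probability $\rho/\beta_i+o(1)$. Hence the number of neighbors of each $\ell\in L^*$ in $X$ is
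\begin{equation}\label{eq:deg}
\Bigl(\sum_iu_i\rho+o(1)\Bigr)p=(\kappa+o(1))q.
\end{equation}

Repeat the three steps with the two trees exchanged. This gives $w$ right branches with leaf set $Y\subseteq L^*$, such that every node of $P^*$ has $(\kappa+o(1))q$ neighbors in $Y$. The non-leaf nodes of the left and right branches descend from the $x_i$ and the $y_i$, respectively, so they lie outside $L^*\cup P^*$. All $2w$ branches are thus disjoint.

\emph{The cross edges.} Mark $h$ left and $h$ right branches. Let $H$ consist of the edges of $\Pi$ between $X$ and $Y$, except those that join two marked branches. By the girth of $\Pi$, a leaf has at most one neighbor among the leaves of any opposite branch. So at most $h$ edges are omitted at each node, and at most $h\sqrt{|A||B|}$ between any $A\subseteq X$ and $B\subseteq Y$. By (\ref{eq:mix}), the first hypothesis of Fact~\ref{fact:factor} holds with
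\[
n=wq^{m-2},\qquad D=\frac{(p+1)n}{N}=(\kappa+o(1))q,\qquad\lambda=\sqrt{3p}+h=o(q).
\]
By (\ref{eq:deg}), all degrees of $H$ are $(\kappa+o(1))q$. Since $\kappa>1$, the other hypotheses eventually hold with $\delta=(\kappa-1)/(2\kappa)$. Take a $q$-regular spanning subgraph of $H$ as the cross edges. The resulting graph is a subgraph of $\Pi$, so it has girth at least $2m$ and is the required frame.
\end{proof}

\begin{lem}\label{lem:adm}
For $m\in\{3,4\}$, every $\tau\in(1,3]$ is admissible. For $m=6$, every $\tau\in[5,10]$ is admissible.
\end{lem}

\begin{proof}
Let $\rho_0=\tau^{-1/(m-2)}<1$. We take $\rho$ slightly larger than $\rho_0$, so that $\kappa>1$. The parameters below are continuous in $\rho$, so it suffices to check that $\beta_i>\rho$ at $\rho=\rho_0$.

For $m=3$, take $t=2$, $\sigma_1=1$, $\sigma_2=\tau\rho-1$ and $\pi_{\{1,2\}}=(0,1)$. Then $\sigma_2\in(0,1)$ for $\rho$ slightly above $\rho_0$. We have $\beta_1=1-\sigma_2$ and $\beta_2=1$, and both equal $1$ at $\rho_0$.

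For $m=4$, take $t=2$, $\sigma_1=1$, $\sigma_2=\tau\rho-1$ and $\pi_{\{1,2\}}=(1-\rho_0,\rho_0)$. At $\rho_0$, we have $\sigma_2=\sqrt\tau-1\in(0,1)$, $u_1=\rho_0$ and $u_2=1-\rho_0$. Hence
\[
\beta_1=\beta_2=\rho_0+(1-\rho_0)^2>\rho_0.
\]

For $m=6$, take $\sigma_i=\tau\rho/t$ for all $i$, and let each $\pi_J$ be uniform. At $\rho_0$, we have $\sigma_i=\tau^{3/4}/t$ and $u_i=1/t$. Since $\sum_iu_i\beta_i=\Pr[\mathbf J\neq\emptyset]$, symmetry gives $\beta_i=1-(1-1/t)^t$. For $5\leq\tau\leq6$, take $t=4$. Then $\sigma_i<1$ and $\beta_i>0.68>5^{-1/4}\geq\rho_0$. For $6\leq\tau\leq10$, take $t=6$. Then $\sigma_i<1$ and $\beta_i>0.66>6^{-1/4}\geq\rho_0$.
\end{proof}

\begin{cor}\label{cor:width}
Let $\eta>0$, and let $q$ be sufficiently large in terms of $\eta$. For $m\in\{3,4\}$, there are frames of every integer width $w\geq(1+\eta)q$. For $m=6$, there are frames of every integer width $w\geq5q$.
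\end{cor}

\begin{proof}
Let $m\in\{3,4\}$, and assume without loss of generality that $\eta\leq1/2$. If $w>3q$, then $\lfloor w/2\rfloor\geq(1+\eta)q$. By disjoint unions and induction, it is thus enough to treat $w\leq3q$. If there were counterexamples with arbitrarily large $q$, a subsequence would have $w/q\to\tau\in[1+\eta,3]$. This contradicts Lemmas~\ref{lem:random} and~\ref{lem:adm}. For $m=6$, argue in the same way with the range $5q\leq w\leq10q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:16}]
Corollary~\ref{cor:width} with $\eta=1/2$ gives a frame of width $kq/2$. Apply Lemma~\ref{lem:frame}$(iii)$ and the lower bound in (\ref{eq:old}).
\end{proof}

\subsection{Trapping sets with unsatisfied check nodes}

We now consider general pairs $(k,T)$, which correspond to $b=kq-T+(k\bmod2)$ unsatisfied check nodes. For $g\in\{12,16\}$, $k\geq4$ and even $T$, the next theorem places the threshold for attainability at $T=(2+o(1))q$.

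\begin{theo}\label{th:thr}
For every $\varepsilon>0$, there is a constant $d_1$ such that the following statements hold for all $d\geq d_1$, $g=4m\in\{12,16,24\}$, $k\geq2$ and $0<T\leq kq$.

(i) If $T<2q$, then $(k,T)$ is not attainable.

(ii) The pair $(k,2q)$ is attainable if and only if a generalized $m$-gon of order $q$ exists.

(iii) If $g\in\{12,16\}$, $k\geq4$, and $T\geq(2+\varepsilon)q$ is even, then $(k,T)$ is attainable.

(iv) If $g=24$, $k$ is even, and $T\geq10q$ is even, then $(k,T)$ is attainable.
\end{theo}

\begin{proof}
$(i)$ Suppose that $S$ attains (\ref{eq:tree}), and let $c$ be its check node of degree $k$. In the subgraph induced by $S$, the nodes within distance $2m-1$ of $c$ form a tree. For $0\leq j\leq m-1$, let level $j$ consist of the variable nodes at distance $2j+1$ from $c$. Let $n_j$ be their number, and let $b_j$ be the number of check nodes of degree one adjacent to them. We have $n_0=k$, $\sum_jb_j\leq b'$, and $n_{j+1}\geq qn_j-b_j$ for $j\leq m-2$. By induction,
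\[
n_j\geq q^{j-1}(kq-b_0-\cdots-b_{j-1})\geq q^{j-1}T\qquad(1\leq j\leq m-1).
\]
Equality in (\ref{eq:tree}) forces $n_j=q^{j-1}T$ for all these $j$, and forces $S$ to be the union of the levels. In particular $b_0=b'$, so every check node adjacent to a level $j\geq1$ has even degree. As $n_{j+1}=qn_j$ for $1\leq j\leq m-2$, the check nodes between two such levels have degree two. Regarding them as edges, we see that the levels $1,\ldots,m-1$ form $T$ branches.

Every leaf has $q$ further check nodes. These have even degree, and all their neighbors are leaves. Split them into check nodes of degree two, which does not reduce the girth, and regard those as edges too. We obtain a graph $F$ of girth at least $2m$, consisting of $T$ branches and a $q$-regular graph $\Gamma$ on their leaves.

Let $vv'$ be an edge of $\Gamma$. The $2q$ nodes adjacent in $\Gamma$ to $v$ or $v'$ are distinct, and any two of them are joined in $\Gamma$ by a path of length at most three. If two lay in the same branch, $F$ would have a cycle of length at most $2(m-2)+3$. Hence $T\geq2q$.

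$(ii)$ Continue with $T=2q$. Let $I(v)$ be the set of branches that contain a $\Gamma$-neighbor of $v$. By the last paragraph, $I(v)$ and $I(v')$ are complementary sets of size $q$ for every edge $vv'$ of $\Gamma$. The graph $\Gamma$ has $2q^{m-1}$ nodes, and by the Moore bound each component has at least $2(q-1)^{m-1}$. So $\Gamma$ is connected for large $q$, and $I$ takes only two values, $I_1$ and $I_2$. For an edge $vv'$, the branch of $v$ lies in $I(v')$ and the branch of $v'$ lies in $I(v)$. Every edge of $\Gamma$ therefore joins $I_1$ to $I_2$, and $F$ is a frame of width $q$. Apply the construction of Lemma~\ref{lem:frame} to $F$ with two groups, and regard all check nodes as edges. This gives a $d$-regular graph of girth $2m$ with $M$ nodes, and hence a generalized $m$-gon of order $q$.

Conversely, such a polygon gives a frame of width $q$, and Parts $(i)$ and $(ii)$ of Lemma~\ref{lem:frame} apply.

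$(iii)$ Put $w=T/2$. If $w\leq\lfloor k/2\rfloor q$, use Corollary~\ref{cor:width} with $\eta=\varepsilon/2$, followed by Lemma~\ref{lem:frame}. Otherwise, $k\geq5$ is odd and $w>2q$. Suppose that there are counterexamples of this kind with $q\to\infty$. After passing to a subsequence, either $w/q\to2$, or $w/q$ is bounded below by a constant greater than $2$.

In the first case, apply Lemma~\ref{lem:random} with $\tau=2$ and $h=w-2q$. Put the $2h\leq q$ marked branches in one group, the remaining left branches in two groups, and the remaining right branches in two more. Leave any other groups empty.

In the second case, Corollary~\ref{cor:width} gives frames $F_1$ and $F_2$ of widths $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$. List the left branches of $F_1$, then the left branches of $F_2$, then the right branches of $F_1$, and finally the right branches of $F_2$. Cut this list into $\lceil T/q\rceil\leq k$ consecutive groups of at most $q$ branches. At least $q$ entries separate the two sides of each $F_i$, so no group contains a cross edge.

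In both cases we have a $k$-grouping of a frame of width $w$. Lemma~\ref{lem:frame}$(i)$ now gives a contradiction.

$(iv)$ Here $5q\leq T/2\leq kq/2$, so Corollary~\ref{cor:width} and Lemma~\ref{lem:frame} apply.
\end{proof}

\begin{rem}
The graph $\Gamma$ above is $q$-regular on $Tq^{m-2}$ nodes. When $d$ is even, $T$ must therefore be even for $(k,T)$ to be attainable. For large even $d$, $g\in\{12,16\}$ and $k\geq4$, the only range not covered is thus $2q<T<(2+\varepsilon)q$.
\end{rem}

\section{Conclusion}\label{sec:con}

We determined the smallest possible weight of a non-elementary codeword in variable-regular LDPC codes of girth $12$ for every variable degree $d\geq3$, and of girth $16$ for every sufficiently large $d$. In both cases it is twice the Moore bound, and it is attained by a minimal codeword. In these cases, the weight up to which all minimal codewords are guaranteed to be elementary cannot be raised by any argument that uses only $d$ and $g$.

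Several cases remain open. We have not computed $d_0$, and we do not know whether the formula for girth $16$ holds for all $d\geq3$. At girth $24$, our packing is not dense enough for check degree four, so it does not determine $\TN(d;24)$. Theorem~\ref{th:thr} also leaves open the pairs with $T>2q$ in which $k=3$, or in which $d$ and $T$ are both odd.

\section{Appendix}

\textbf{Proof of Fact~\ref{fact:prime}:} Nagura~\cite{Nagura} proved that for every real $x\geq25$, there is a prime between $x$ and $6x/5$.

Let $w=2q$. For $q\geq17$, take $x=3q/2$. The resulting prime satisfies $p\leq2q$ and $p(p-1)\geq\frac94q^2-\frac32q>2q^2$. For $q=2$, $3$, $4$--$5$, $6$--$7$, $8$--$10$, $11$--$13$ and $14$--$16$, take $p=4$, $5$, $8$, $11$, $16$, $19$ and $27$, respectively.

Let $w=3q$. Any prime with $2q<p\leq3q$ is suitable. For $q\geq13$, take $x=2q$. For $2\leq q\leq12$, one of $5,7,11,17,23,29$ lies in this range. \hfill$\blacksquare$

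\textbf{Proof of Fact~\ref{fact:factor}:} Join a source to $X$ and $Y$ to a sink by edges of capacity $q$, and give the edges of $H$ capacity one. By the integral max-flow min-cut theorem, it suffices to show that
\[
e(A,B)\geq q(|A|+|B|-n)\qquad\text{for all }A\subseteq X,\ B\subseteq Y.
\]
We may assume that $|A|+|B|>n$ and, by symmetry, that $|A|\leq|B|$.

If $|A|\leq\delta n$, then $|Y\setminus B|<|A|$ gives $e(A,Y\setminus B)\leq(\delta D+\lambda)|A|$. By the degree condition, $e(A,B)\geq q|A|$, which is enough.

If $|A|>\delta n$, then $\sqrt{|A||B|}\leq|A||B|/(\delta n)$. Therefore
\[
e(A,B)\geq\Bigl(D-\frac\lambda\delta\Bigr)\frac{|A||B|}{n}\geq q\,\frac{|A||B|}{n}\geq q(|A|+|B|-n),
\]
where the last step uses $(n-|A|)(n-|B|)\geq0$. \hfill$\blacksquare$

\end{document}
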